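# The Truthful Approximation Threshold of Max-Cut under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** The scheme of Lavi and Swamy (2011) makes relaxation-based algorithms truthful at no loss, provided that any part of an outcome can be withdrawn. We determine what remains possible without this packing property for Max-Cut and, more generally, Max-$q$-Cut, where each agent reports an arbitrary weighted graph. For every fixed $q$ we define a constant $\tau_q$ by a variational problem in Gaussian space. Every approximation ratio below $\tau_q$ is attained by a truthful-in-expectation mechanism that runs in expected polynomial time. Assuming the Unique Games Conjecture and NP $\neq$ RP, no such mechanism attains a ratio above $\tau_q$. For Max-Cut we prove $3/4<\tau_2<4/5$. Under the two assumptions, the Goemans–Williamson ratio of $0.878$ is therefore out of reach for truthful mechanisms. For Max-3-Cut, in contrast, the classical ratio of $0.836$ can be attained truthfully.

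**Keywords** mechanism design · convex rounding · maximum cut · semidefinite programming · hardness of approximation

## 1 Introduction

A central question of algorithmic mechanism design is how much welfare must be given up to make an efficient algorithm truthful. Lavi and Swamy (2011) show that for a large class of problems the answer is none. They solve a relaxation, scale its solution, and realize the result as the expectation of a lottery.

Bichler, Fadaei and Kraft make this construction practical by splitting it in two. A fast geometric method first finds a lottery that dominates the target. The surplus is then removed by cancelling components of the outcome at random. The second step makes the expectation exact, and it relies on one of their four prerequisites, the *packing property*.

Many scheduling decisions lack this property. If two conflicting deliveries are assigned to different time slots, the conflict is gone, and the planner cannot withhold the benefit. With two slots, the resulting welfare problem is Max-Cut. It has a tractable relaxation and a good rounding procedure, which makes it a natural case for measuring what the packing property is worth.

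### 1.1 Related Work

Goemans and Williamson (1995) approximate Max-Cut within $\alpha_{GW}\approx0.878$, and Frieze and Jerrum (1997) extend their method to $q$ parts. The ratio $\alpha_{GW}$ is optimal under Khot's (2002) Unique Games Conjecture (Khot et al 2007; Mossel et al 2010). A recent preprint gives a direct NP-hardness proof (OpenAI 2026), which we do not use. Raghavendra (2008) shows that, under the conjecture, semidefinite rounding is optimal for all constraint satisfaction problems. None of these results concerns incentives.

Dughmi et al (2011) generalize Lavi and Swamy's scheme to *convex rounding*. If the expected welfare of a rounding procedure is concave in the fractional solution, it can be maximized exactly and combined with VCG prices. Our mechanism belongs to their framework.

Lower bounds for truthfulness in expectation are known for submodular valuations in the value oracle model (Dobzinski 2011; Dughmi and Vondrák 2011). The closest work is that of Dobzinski and Vondrák (2012), who obtain computational hardness. Among other results, they exclude a constant ratio for choosing exactly $k$ public projects with coverage valuations, unless NP $\subseteq$ P/poly. If fewer projects may be chosen, a constant ratio is possible (Dughmi 2011). From these papers we take the idea of scaling a valuation until prices become negligible, so that the mechanism must compete with its own lotteries. Dughmi and Vondrák also iterate such a comparison.

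### 1.2 Contribution

We characterize the best truthful ratio for Max-$q$-Cut.

- Every ratio below the constant $\tau_q$ of Section 2.1 is attained, truthfully in expectation and in expected polynomial time (Theorem 1).
- Assuming the Unique Games Conjecture and NP $\ne$ RP, no such mechanism has a ratio above $\tau_q$. This holds for any fixed number of agents, each of whom may report an arbitrary graph (Theorem 2).
- We have $3/4<\tau_2<4/5$ and $\tau_3>0.836$ (Theorem 3).

Theorem 2 is the main result. It assumes nothing about the form of the mechanism, and so shows that convex rounding is optimal among all efficient truthful mechanisms for these problems.

The proof rests on the following idea. On suitable hard instances, an efficient mechanism must act like a Gaussian rounding procedure, and so defines a function $g$ from correlations to collision probabilities. We rearrange the mechanism's own lottery into one described by the *Bernstein polynomial* of $g$. The rearrangement uses a hidden solution and need not be computable, but a truthful mechanism must still do as well as it. Thus $g$ lies below its Bernstein polynomial on average, and a duality argument turns this into convexity.

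We do not obtain a closed form for $\tau_2$.

## 2 Setting

Fix $q\ge2$. An outcome $s\in[q]^n$ assigns each of $n$ vertices to one of $q$ slots. Each of $I$ agents has private rational weights $w_{ij}\ge0$ on the pairs of vertices, and values $s$ at
$$v_w(s)=\sum_{i<j}w_{ij}\,\mathbf 1[s_i\ne s_j].$$
A mechanism maps reports to a random outcome and payments. It is *truthful* if reporting the true weights maximizes each agent's expected value minus payment, whatever the others report. It is *efficient* if it runs in expected polynomial time. It has *ratio* $\beta\le1$ if its expected welfare is always at least $\beta$ times the optimum.

Let $z_0=-1/(q-1)$ and $J=[z_0,1]$. The standard relaxation is
$$\mathcal X=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ X_{ii}=1,\ X_{ij}\in J\}.$$
An outcome corresponds to the matrix in $\mathcal X$ with $X_{ij}=1$ if $s_i=s_j$ and $X_{ij}=z_0$ otherwise.

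For $q=2$, a random hyperplane separates $i$ and $j$ with probability $\arccos(X_{ij})/\pi\ge\alpha_{GW}(1-X_{ij})/2$. With the packing property, we could cancel the surplus on every pair. Expected welfare would then be linear in $X$, and VCG prices would apply at ratio $\alpha_{GW}$. In our setting this cancellation is not available.

### 2.1 Prerequisites

Let $\Delta_q$ be the probability simplex in $\mathbb R^q$. For measurable $F:\mathbb R^d\to\Delta_q$ and $z\in[-1,1]$, define
$$g_F(z)=\mathbb E\langle F(A),F(A')\rangle,$$
where $A,A'$ are standard Gaussian vectors whose corresponding coordinates have correlation $z$. This is the probability that two vertices collide when they draw their slots from $F(A)$ and $F(A')$. A *kernel* is a finite convex combination of functions $g_F$, with $d$ arbitrary. The threshold is
$$\tau_q=\sup\{1-g(z_0)\mid g\text{ is a kernel that is convex on }J\}.$$

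We use three standard facts.

1. By the Hermite expansion, every kernel is a power series $\sum_k b_kz^k$ with $b_k\ge0$ and $\sum_kb_k\le1$. On a compact subset of $(-1,1)$, each derivative is therefore bounded uniformly over all kernels.
2. If $g$ is a kernel and $r\in[0,1]$, then $g(rz)$ is a kernel. It suffices to replace $F$ by $A\mapsto\mathbb E_{A''}F(\sqrt rA+\sqrt{1-r}A'')$ with an independent Gaussian $A''$.
3. If $F,F'$ take values in $\mathbb R^q$ and have $L_2$ norm at most 1, the coefficient sequences of $g_F$ and $g_{F'}$ have $\ell_1$ distance at most $2\|F-F'\|_2$. This follows from the Cauchy–Schwarz inequality.

Write $J_\delta=(1-\delta)J$. An almost convex kernel can be repaired cheaply.

**Lemma 1** *Let $0<\delta\le1/6$, and let $g$ be a kernel with $g''\ge-\delta$ on $J_\delta$. There is a kernel $\hat g$, convex on $J$, with $\hat g(z_0)\le g((1-\delta)z_0)+6\delta$. In particular, $1-g((1-\delta)z_0)\le\tau_q+6\delta$.*

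*Proof* The function $F_0(A)=\frac12(1+\cos A,1-\cos A,0,\dots,0)$ on $\mathbb R$ has kernel $g_0(z)=(1+e^{-1}\cosh z)/2$, so $g_0''>1/6$. Hence
$$\hat g(z)=(1-6\delta)\,g((1-\delta)z)+6\delta\,g_0(z)$$
has the required properties. □

## 3 The Mechanism

Fix a rational $\delta\in(0,1/6]$. We first construct a nearly optimal convex kernel with a finite description.

Choose a kernel $g^*$, convex on $J$, with $1-g^*(z_0)\ge\tau_q-\delta$. Convexity between $z_0$ and 0 gives $g^*((1-\delta)z_0)\le g^*(z_0)+\delta$.

Every $F:\mathbb R^d\to\Delta_q$ can be approximated in Gaussian $L_2$ by trigonometric polynomials with values in $\Delta_q$ and with rational frequencies and coefficients. To see this, take Fejér means on a large box, shrink them slightly towards the center of the simplex, and round the coefficients. Apply this to the functions that make up $g^*$, and round the mixing weights. By Fact 3, we obtain a kernel $g$ with $|g-g^*|\le\delta$ and with $g''\ge-\delta$ on $J_\delta$. Lemma 1 then yields a convex kernel $\hat g$ with
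$$1-\hat g(z_0)\ge\tau_q-9\delta.$$
It has the form $\hat g(z)=\mathbb E\,g_F(rz)$ for a fixed rational distribution on finitely many pairs $(F,r)$, where every $F$ is such a trigonometric polynomial.

Algorithm 1 rounds according to $\hat g$. Its first two steps make the expected welfare strongly concave.

**Algorithm 1:** ConvexCutRounding

```
Input: Matrix X in the relaxation
Output: Outcome s in [q]^n
1 with probability δ, go to step 2; otherwise go to step 3;
2 with probability ||X||_F^2 / n^2, return the constant outcome;
  otherwise return a uniformly random outcome;
3 draw (F, r) and an n × d standard Gaussian matrix Γ;
4 let A_1, ..., A_n be the rows of (rX + (1-r)Id)^(1/2) Γ;
5 draw each s_i independently from F(A_i) and return s;
```

**Theorem 1** *For every $q\ge2$ and $\beta<\tau_q$, there is an efficient truthful mechanism for Max-$q$-Cut with ratio $\beta$.*

*Proof* Algorithm 1 separates $i$ and $j$ with probability
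$$\phi_{ij}(X)=(1-\delta)\big(1-\hat g(X_{ij})\big)+\delta\Big(1-\frac1q\Big)\Big(1-\frac{\|X\|_F^2}{n^2}\Big).$$
Let $w$ be the sum of the reports. The mechanism applies Algorithm 1 to the maximizer $X^*$ of $\Phi(X)=\sum_{i<j}w_{ij}\phi_{ij}(X)$ over $\mathcal X$. If $w=0$, it uses the identity matrix.

This maximizes expected welfare over a fixed set of lotteries. We charge each agent the others' reported value in an independent run without that agent, minus their reported value for the actual outcome. In expectation these are the VCG prices, so the mechanism is truthful. Evaluating $\Phi$ at the matrix of an optimal outcome shows that the ratio is at least $(1-\delta)(1-\hat g(z_0))\ge\tau_q-10\delta$. This exceeds $\beta$ for small $\delta$.

It remains to sample exactly, although $X^*$ may be irrational. We follow Dughmi et al (2011). With $W=\sum_{i<j}w_{ij}$, strong concavity gives
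$$\Phi(X^*)-\Phi(X)\ge\frac{\delta W}{2n^2}\|X-X^*\|_F^2\qquad(X\in\mathcal X).$$
The function $\hat g$ is a fixed finite sum of exponentials. The ellipsoid method therefore approximates $X^*$ within $2^{-b}$ in time polynomial in $b$ and the input size.

Each decision in steps 2 and 5 compares a fresh uniform variable with at most $q$ thresholds that depend on $X^*$ and $\Gamma$. These thresholds can be computed within $2^{-b}$ in expected time polynomial in $b$ and the input size, generating random digits on demand. We increase $b$ until all comparisons are decided. Conditional on $\Gamma$, some comparison is undecided at precision $2^{-b}$ with probability $O(nq2^{-b})$. The expected running time is therefore polynomial. □

## 4 Optimality of Convex Rounding

We now show that no efficient truthful mechanism does better. We first isolate the use of incentives, then derive a test for convexity, and finally embed that test in a reduction.

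### 4.1 A Consequence of Truthfulness

Write $M(w)$ for the outcome of a mechanism $M$ when all agents report $w$.

**Lemma 2** *If $M$ is truthful and $w$ has total weight $W$, then for every $w'$,*
$$\mathbb E\,v_{w'}(M(w'))\ge\mathbb E\,v_{w'}(M(w))-W.$$

*Proof* Switch the agents from $w$ to $w'$ one at a time. Adding the two incentive constraints of the switching agent cancels the payments, and shows that the expectation of $v_{w'}-v_w$ does not decrease. Sum over all switches and use $0\le v_w\le W$. □

We may assume that $M$ is *symmetric*, meaning that permuting the vertices of the reports permutes the outcome distribution accordingly. Indeed, we can apply a uniformly random permutation before running $M$ and undo it afterwards. This preserves efficiency, truthfulness and the ratio. For symmetric $M$, Lemma 2 also holds with $M(w)$ replaced by any permutation of its vertices.

### 4.2 The Bernstein Test

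For $z\in J$, a *$z$-correlated pair* in $[q]$ is a uniformly random equal pair with probability $(1+(q-1)z)/q$, and a uniformly random unequal pair otherwise. Two strings are $z$-correlated if their coordinates form independent such pairs.

The *empirical correlation* of two strings in $[q]^m$ is the average over the coordinates of 1 for an agreement and $z_0$ for a disagreement. It lies in a grid $\mathcal Z_m$ of $m+1$ equally spaced points in $J$. Define the Bernstein polynomial
$$B_mg(z)=\mathbb E\,g(Z),$$
where $Z$ is the empirical correlation of $z$-correlated strings of length $m$. Note that $\mathbb EZ=z$ and $B_mg(z_0)=g(z_0)$.

Convex functions satisfy $B_mg\ge g$. The next lemma gives a single average on which every kernel that beats $\tau_q$ by a fixed margin violates this inequality.

**Lemma 3** *For every $\varepsilon\in(0,1]$ there are $m$, $\zeta\in(0,1]$ and a rational distribution $\nu$ on $\mathcal Z_m$ such that every kernel $g$ with $1-g(z_0)\ge\tau_q+\varepsilon$ satisfies*
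$$\mathbb E_\nu[B_mg-g]\le-\zeta.$$

*Proof* Set $\delta=\varepsilon/9$. Below, $C$ denotes constants that depend only on $\delta$ and $q$, and $m$ is large. Suppose that a kernel satisfies
$$B_mg\ge g-2\zeta\quad\text{on }\mathcal Z_m.\tag{1}$$
We show that, for suitable $m$ and $\zeta$, this implies (a) $g''\ge-\delta$ on $J_\delta$, and (b) $g((1-\delta)z_0)\le g(z_0)+2\delta$.

We begin with (a). For $z\in J_\delta$ and $y\in J$,
$$\big|g(y)-g(z)-g'(z)(y-z)-\tfrac12g''(z)(y-z)^2\big|\le C|y-z|^3.$$
For $|y-z|\le\delta/2$ this is Taylor's theorem together with Fact 1. Otherwise it holds because the left side is bounded. Moreover,
$$\operatorname{Var}Z=\frac{(z-z_0)(1-z)}m\ge\frac1{Cm},\qquad\mathbb E|Z-z|^3\le Cm^{-3/2}.$$
Substituting $y=Z$ and using (1) gives $g''(z)\ge-C(m^{-1/2}+m\zeta)$ at the grid points in $J_\delta$. As $g'''$ is bounded on $J_\delta$, this extends to all of $J_\delta$.

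For (b), start a Markov chain at a grid point $z\in J_\delta$ within $2/m$ of $(1-\delta)z_0$. Each step replaces the current state by the corresponding empirical correlation $Z$. The chain is a martingale and is absorbed at $z_0$ or 1. Its expected absorption time is at most some finite $D_m$. It ends at 1 with probability $(z-z_0)/(1-z_0)\le\delta+2/m$. By (1), each step lowers the expectation of $g$ by at most $2\zeta$. Optional stopping and the bound on $g'$ give
$$g((1-\delta)z_0)\le g(z_0)+\delta+C/m+2\zeta D_m.$$
Choosing first $m$ large and then $\zeta$ small establishes (a) and (b).

By Lemma 1, condition (1) now implies $1-g(z_0)\le\tau_q+8\delta<\tau_q+\varepsilon$. Consider the vectors $(B_mg-g)|_{\mathcal Z_m}$ of the kernels with $1-g(z_0)\ge\tau_q+\varepsilon$. If there are none, the lemma is trivial. Otherwise they form a convex set disjoint from the orthant $\{y\mid y\ge-2\zeta\}$. A separating hyperplane has a nonnegative normal, which we normalize to a distribution $\nu$. Then $\mathbb E_\nu[B_mg-g]\le-2\zeta$ for all these kernels. Since $|B_mg-g|\le1$, any rational distribution within $\ell_1$ distance $\zeta$ of $\nu$ proves the lemma. □

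### 4.3 The Reduction

A *unique game* consists of a bipartite graph on $U\cup V$, regular on the side $U$, and a permutation $\pi_{uv}$ of $[R]$ for each edge. A labeling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. Its value is the fraction of satisfied edges. The Unique Games Conjecture states that for every $\theta>0$ there is an $R$ for which it is NP-hard to distinguish optimal value at least $1-\theta$ from optimal value at most $\theta$.

For $r\in(0,1)$, an *$r$-noisy copy* of a string keeps each coordinate with probability $r$ and redraws it uniformly otherwise. Let $T_rG(y)$ be the expectation of $G$ on an $r$-noisy copy of $y$. The *influence* $\operatorname{Inf}_j(S)$ of coordinate $j$ on $S:[q]^N\to\Delta_q$ is the expected variance of $S$ in that coordinate, summed over the $q$ components. Influences are convex in $S$ and at most 1. Also,
$$\sum_j\operatorname{Inf}_j(T_rG)\le\max_k kr^{2k}\le\frac1{1-r}.\tag{2}$$

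We need the following standard consequence of the invariance principle.

**Lemma 4** *For all $r\in(0,1)$ and $\omega>0$ there is a $\kappa\in(0,1]$ with the following property, for every $N$. If $G:[q]^N\to\Delta_q$ and all influences of $S=T_rG$ are below $\kappa$, then there is a kernel $g$ with*
$$\big|\mathbb E\langle S(y),S(y')\rangle-g(z)\big|\le\omega$$
*for all $z\in J$, where $y,y'$ are $z$-correlated.*

*Proof* Take an orthonormal basis $1,\chi_1,\dots,\chi_{q-1}$ of the functions on $[q]$, and write $S$ as a multilinear polynomial in the values $\chi_b(y_j)$. Let $P$ be the same polynomial in independent standard Gaussians. Then $\|P\|_2\le1$ and $\mathbb E\langle S(y),S(y')\rangle=g_P(z)$.

By Mossel et al (2010, Theorem 3.20), the expected squared distance of each component of $P$ from $[0,1]$ tends to 0 with $\kappa$, uniformly in $N$ and $G$. The components sum to 1 identically. Hence the projection $F$ of $P$ onto $\Delta_q$ satisfies $\|F-P\|_2\le\omega/2$ for small $\kappa$. Fact 3 completes the proof. □

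We now describe the instances. They depend on constants $m$, $r$, $L$ and a rational distribution $\mu$ on $\mathcal Z_m$, all chosen in the proof below. The basic graph is that of Khot et al (2007), with $m$ coordinates per label and a random correlation.

The graph $H$ has vertex set $V\times[q]^{R\times m}$. For a matrix $x$, let $x^{uv}$ be obtained by moving each row $a$ to position $\pi_{uv}(a)$. A random edge is generated as follows. Draw $u\in U$, two independent neighbors $v,v'$, a number $z\sim\mu$, and $r^2z$-correlated matrices $x,x'$. Join $(v,x^{uv})$ and $(v',x'^{uv'})$.

Set $N_L=L$ and $N_t=|V(H)|\,N_{t+1}$ for $0\le t<L$. The graph $H_t$ has vertex set $V(H)\times[N_t]$. Its random edge consists of a random edge of $H$ and a uniformly random pair of distinct indices. In particular, it has no loops. Note that $H_{t+1}$ has exactly $N_t$ vertices.

Pad all $H_t$ with isolated vertices to the size of $H_0$. Let $w_t$ be the edge distribution of $H_t$, multiplied by $L^t$. All these reports have polynomial size.

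**Algorithm 2:** LabelingFromMechanism

```
Input: Unique game, symmetric mechanism M, index t < L
Output: Labeling of the game
1 draw s from M(w_t);
2 let F_v(x) be the distribution of s(v, x, k) for uniform k;
3 let G_u(x) be the average of F_v(x^uv) over the neighbors v of u,
  and let S_u = T_r G_u;
4 label each u by a row containing a coordinate of influence
  at least κ on S_u;
5 label each v by a uniformly random row among those containing
  a coordinate of influence at least κ/2 on T_r F_v;
6 label vertices without such a row arbitrarily and return the labeling;
```

**Theorem 2** *Assume the Unique Games Conjecture and* NP $\ne$ RP. *For every $q\ge2$, every fixed number $I\ge1$ of agents and every $\beta>\tau_q$, there is no efficient truthful mechanism for Max-$q$-Cut with ratio $\beta$.*

*Proof* Suppose that $M$ is such a mechanism, and make it symmetric. Choose a rational $\varepsilon>0$ with $\beta\ge\tau_q+6\varepsilon$, and take $m,\zeta,\nu$ from Lemma 3. Let $\mu$ return $z_0$ with probability $1-\varepsilon$ and a sample of $\nu$ otherwise. Set
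$$\omega=\varepsilon\zeta/20,\qquad L=\lceil1/\omega\rceil.$$
Choose a rational $r\in(0,1)$ with $m(1-r^2)\le\omega$, and take $\kappa$ from Lemma 4. Finally, fix a positive rational $\theta\le\omega\kappa^2(1-r)/8$.

Consider a game with a labeling $\ell$ of value at least $1-\theta$. Our goal is to show that, for some $t$, Algorithm 2 finds a labeling of expected value at least $2\theta$.

Let $c_t$ be the probability that the endpoints of a random edge of $H_t$ receive the same slot under $M(w_t)$. With $S_u$ derived from $s\sim M(w_t)$ as in Algorithm 2, define
$$g_t(z)=\mathbb E_{s,u}\,\mathbb E\langle S_u(y),S_u(y')\rangle\in[0,1],$$
where $y,y'$ are $z$-correlated. Independent $r$-noisy copies of $y,y'$ are $r^2z$-correlated. A pair of distinct indices has total variation distance $1/N_t\le\omega$ from an independent pair. Therefore
$$|c_t-\mathbb E_\mu g_t|\le\omega.\tag{3}$$

We prove three statements:

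(a) $1-g_t(z_0)\ge\tau_q+2\varepsilon$ for all $t$.

(b) $c_{t+1}\le\mathbb E_\mu B_mg_t+5\omega$ for all $t<L$.

(c) For some $t<L$, the function $S_u$ has a coordinate of influence at least $\kappa$ with probability greater than $\omega$ over $s$ and $u$.

We begin with (a). Assign the vertex $(v,x,k)$ to the slot $x_{\ell(v),1}$. When an edge is generated, both $uv$ and $uv'$ are satisfied with probability at least $1-2\theta$. If they are and $z=z_0$, a collision has probability $(1-r^2)/q$. The total collision probability is thus at most $2\theta+\varepsilon+\omega\le2\varepsilon$. The ratio of $M$ implies $1-c_t\ge\beta-2\varepsilon$. By (3) and the definition of $\mu$, we get $1-g_t(z_0)\ge\beta-3\varepsilon-\omega\ge\tau_q+2\varepsilon$.

We continue with (b), which is the key step. We construct a random injection $\iota$ from the vertices of $H_{t+1}$ to those of $H_t$. It uses $\ell$ and serves only the analysis. First make the following independent uniform choices, shared by all vertices:

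- a vertex $u^*\in U$;
- for each coordinate $j\in[R]\times[m]$, a position $p_j\in[m]$ and a permutation $e_j$ of $[q]$;
- a bijection $b$ from the vertices of $H_{t+1}$ to $[N_t]$.

For a vertex $i=(v,x,k)$ of $H_{t+1}$, let $\sigma_i\in[q]^m$ be row $\ell(v)$ of $x$. Define $y_i\in[q]^{R\times m}$ by
$$y_i(j)=e_j\big(\sigma_i(p_j)\big).$$
Independently for each $i$, draw a neighbor $v_i$ of $u^*$ and an $r$-noisy copy $\tilde y_i$ of $y_i$. Set
$$\iota(i)=\big(v_i,\ \tilde y_i^{\,u^*v_i},\ b(i)\big).$$
This map is injective because $b$ is.

Fix $i\ne i'$, and let $Z$ be the empirical correlation of $\sigma_i$ and $\sigma_{i'}$. The shared choices make $y_i$ and $y_{i'}$ exactly $Z$-correlated, independently of $u^*$. Let $s\sim M(w_t)$ be independent of $\iota$. Averaging $F_{v_i}(\tilde y_i^{\,u^*v_i})$ over the private choices of $i$ gives $S_{u^*}(y_i)$, and likewise for $i'$. Accounting again for the distinct indices, we obtain
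$$\Pr\big[s(\iota(i))=s(\iota(i'))\big]\le g_t(Z)+\omega.$$

Now let $ii'$ be a random edge of $H_{t+1}$. Condition on $z$ and on the two game edges used to generate it. Except with probability $2\theta\le2\omega$, both are satisfied, and then $\sigma_i,\sigma_{i'}$ are $r^2z$-correlated. Their law is within total variation distance $m(1-r^2)\le\omega$ of a $z$-correlated pair, for which $g_t(Z)$ has expectation $B_mg_t(z)$. The assignment $s\circ\iota$ therefore has collision probability at most $\mathbb E_\mu B_mg_t+4\omega$ on $H_{t+1}$.

Each fixed $\iota$ extends to a permutation of the padded vertex set. By symmetry, $s\circ\iota$ is then the outcome of $M$ on a report of total weight $L^t$. Apply Lemma 2 with $w'=w_{t+1}$, divide by $L^{t+1}$, and average over $\iota$. This shows that $c_{t+1}$ exceeds the collision probability of $s\circ\iota$ by at most $1/L\le\omega$, which proves (b).

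We turn to (c). Since $c_0,\dots,c_L\in[0,1]$, some $t<L$ has $c_{t+1}\ge c_t-\omega$. For this $t$, statement (b) and inequality (3) give $\mathbb E_\mu[B_mg_t-g_t]\ge-7\omega$. The point $z_0$ contributes nothing to this expectation, so
$$\mathbb E_\nu[B_mg_t-g_t]\ge-7\omega/\varepsilon=-7\zeta/20.$$
Suppose that (c) fails for this $t$. Apply Lemma 4 to every pair $(s,u)$ without an influential coordinate, and use an arbitrary kernel for the other pairs. Averaging yields a kernel $g$ with $|g-g_t|\le2\omega$ on $J$. By (a), it satisfies $1-g(z_0)\ge\tau_q+\varepsilon$. However,
$$\mathbb E_\nu[B_mg-g]\ge-7\zeta/20-4\omega>-\zeta,$$
which contradicts Lemma 3. This proves (c).

Finally, run Algorithm 2 with this $t$. Suppose a coordinate has influence at least $\kappa$ on $S_u$. By convexity, the corresponding coordinate has influence at least $\kappa/2$ on $T_rF_v$ for at least a $\kappa/2$ fraction of the neighbors $v$. By (2), each $v$ chooses among at most $2/(\kappa(1-r))$ rows. The expected value of the labeling is thus at least
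$$\omega\cdot\frac\kappa2\cdot\frac{\kappa(1-r)}2\ge2\theta.$$
In particular, its value exceeds $\theta$ with probability at least $\theta$.

Since $R$ is constant, Algorithm 2 runs in expected polynomial time. We repeat it a constant number of times for every $t$, abort overly long runs, and accept if some labeling has value above $\theta$. Games of value at least $1-\theta$ are accepted with probability at least $1/2$. Games of value at most $\theta$ are never accepted. Hence NP $=$ RP, a contradiction. □

## 5 Evaluation of the Threshold

It remains to locate the threshold. The lower bound on $\tau_2$ applies a power series to the Gram matrix before hyperplane rounding, as Krivine (1979) does for Grothendieck's inequality. The upper bound adapts a calculation of Davie and of Reeds (1991) for the same inequality.

**Theorem 3** *We have $3/4<\tau_2<4/5$ and $\tau_3>0.836$.*

*Proof* For $q=2$, write $f=F_1-F_2\in[-1,1]$. A kernel then has the form $g=(1+K)/2$, where $K$ is a mixture of functions $K_f(z)=\mathbb Ef(A)f(A')$.

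*Lower bound on $\tau_2$.* Let
$$\psi(z)=\frac67z+\frac18z^2+\frac1{56}z^4,\qquad K(z)=\frac2\pi\arcsin\psi(z).$$
We claim that $K$ is convex. On $[0,1]$ this holds because its Taylor coefficients are nonnegative. For $t\in[0,1]$, put $p(t)=-\psi(-t)$ and $D=p'^2/(1-p^2)$. Then $p'>0$, $0\le p\le5/7$ and $K'(-t)=\frac2\pi\sqrt{D(t)}$. It suffices to show that $D$ decreases. We have
$$D'=\frac{2p'\,(p''+pD)}{1-p^2},\qquad-p''=\frac14+\frac3{14}t^2,\qquad p\le\frac67t-\frac18t^2.$$
On $[0,1/2]$,
$$-p''-\tfrac{36}{49}p\ge\tfrac14-\tfrac{216}{343}t+\tfrac{15}{49}t^2>0.$$
So $D'<0$ there whenever $D\le36/49=D(0)$, and $D$ decreases on this interval. Next, $p(1/2)=355/896$ and $p'(1/2)=81/112$ give $D(1/2)<5/8$. Moreover,
$$-p''-\tfrac58p\ge\tfrac14-\tfrac{15}{28}t+\tfrac{131}{448}t^2>0,$$
because the quadratic has negative discriminant. Hence $D$ also decreases on $[1/2,1]$.

To realize $K$, let $h=\sqrt{6/7}\,h_1+\sqrt{1/8}\,h_2+\sqrt{1/56}\,h_4$, where the $h_k$ are the normalized Hermite polynomials. Then $\mathbb Eh(A)h(A')=\psi(z)$. Set $f_d(A)=\operatorname{sign}\sum_{j\le d}h(A_j)$. By the central limit theorem and the arcsine formula for Gaussian signs, $K_{f_d}\to K$ pointwise on $(-1,1)$. These power series are bounded by 1 on the unit disc, so by Vitali's theorem their second derivatives converge uniformly on every $J_\delta$. Apply Lemma 1, letting first $d\to\infty$ and then $\delta\to0$. Since $5/7>1/\sqrt2$, we get
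$$\tau_2\ge\frac12+\frac1\pi\arcsin\frac57>\frac34.$$

*Upper bound on $\tau_2$.* Let $K$ be a convex mixture and $y=(1-K(-1))/2$. Convexity and $K(0)\ge0$ give
$$2y-1\le K'(0).\tag{4}$$
Split each $f$ into its odd part $o$ and its even part $e$, and let $a_f=\mathbb E|o|$. Since $|o|+|e|\le1$, we have $-K_f(-1)=\mathbb E[o^2-e^2]\ge2a_f-1$. The mean of $a_f$ over the mixture is therefore at most $y$.

After a rotation, $K_f'(0)=(\mathbb E\,A_1o(A))^2$. Given $a_f=a$, the quantity $\mathbb E|A_1||o|$ is largest when $|o|$ is the indicator of $|A_1|>t$, where $\Pr[|A_1|>t]=a$. Thus
$$K_f'(0)\le\Psi(a):=\frac2\pi e^{-t^2}.$$
Differentiation gives $\Psi'=2t\sqrt\Psi$ and $\Psi''=2t^2-2$. So $\Psi$ is first convex and then concave, and $\Psi(0)=0$.

At $a=4/5$ we have $t=0.2533\ldots$, $\Psi=0.5970\ldots$ and $\Psi'=0.391\ldots$. This point lies in the concave part, and the tangent there is positive at 0. The tangent therefore dominates $\Psi$ on $[0,1]$. Averaging over the mixture and using (4), we obtain
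$$2y-1\le0.598+\Psi'(4/5)\,(y-4/5),$$
which implies $y\le0.799$.

*Lower bound on $\tau_3$.* Let $F$ select the largest of three Gaussian coordinates, as in the rounding of Frieze and Jerrum (1997). De Klerk et al (2004), who analyze this rounding in detail, show that its kernel is
$$g(z)=\frac13+\frac3{4\pi^2}\big(\lambda(-z)-\lambda(z/2)\big),\qquad\lambda(x)=\arccos^2x.$$
The expansion $\lambda(x)=2\sum_{k\ge1}(2-2x)^k/\big(k^2\binom{2k}k\big)$ shows that $\lambda''$ is decreasing. Hence $\lambda''(-z)-\lambda''(z/2)/4$ is increasing in $z$. At $z=-1/2$ it equals $1.054\ldots-0.784\ldots>0$. So $g$ is convex on $J$, and
$$\tau_3\ge1-g(-1/2)=\frac7{12}+\frac3{4\pi^2}\arccos^2(-1/4)>0.836.\qquad\square$$

With three slots, the classical rounding is already convex, and it only has to be applied to the right point of the relaxation. With two slots, convexity costs more than $0.078$ in the ratio. Under the assumptions of Theorem 2, every efficient truthful mechanism pays this cost.

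## References

Bichler M, Fadaei S, Kraft D. Fast convex decomposition for algorithmic mechanism design. Manuscript

de Klerk E, Pasechnik DV, Warners JP (2004) On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function. Journal of Combinatorial Optimization 8(3):267–294

Dobzinski S (2011) An impossibility result for truthful combinatorial auctions with submodular valuations. In: Proceedings of STOC. arXiv:1011.1830

Dobzinski S, Vondrák J (2012) The computational complexity of truthfulness in combinatorial auctions. In: Proceedings of EC. arXiv:1202.2789

Dughmi S (2011) A truthful randomized mechanism for combinatorial public projects via convex optimization. In: Proceedings of EC. arXiv:1103.0041

Dughmi S, Vondrák J (2011) Limitations of randomized mechanisms for combinatorial auctions. In: Proceedings of FOCS. arXiv:1109.1055

Dughmi S, Roughgarden T, Yan Q (2011) From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In: Proceedings of STOC

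Frieze A, Jerrum M (1997) Improved approximation algorithms for MAX k-CUT and MAX BISECTION. Algorithmica 18(1):67–81

Goemans MX, Williamson DP (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM 42(6):1115–1145

Khot S (2002) On the power of unique 2-prover 1-round games. In: Proceedings of STOC

Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM Journal on Computing 37(1):319–357

Krivine JL (1979) Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics 31(1):16–30

Lavi R, Swamy C (2011) Truthful and near-optimal mechanism design via linear programming. Journal of the ACM 58(6):25

Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: invariance and optimality. Annals of Mathematics 171(1):295–341

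OpenAI (2026) A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? In: Proceedings of STOC

Reeds JA (1991) A new lower bound on the real Grothendieck constant. Manuscript
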